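\documentclass[11pt,reqno,a4paper]{amsart}
\usepackage{a4wide,amssymb}
\numberwithin{equation}{section}
\newcommand{\Rr}{\mathbb{R}}
\newcommand{\Cc}{\mathbb{C}}
\newcommand{\Zz}{\mathbb{Z}}
\renewcommand{\epsilon}{\varepsilon}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\DeclareMathOperator{\Ai}{Ai}
\DeclareMathOperator{\Bi}{Bi}
\theoremstyle{plain}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}[theo]{Lemma}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{coro}[theo]{Corollary}
\theoremstyle{definition}
\newtheorem{rem}[theo]{Remark}

\begin{document}
\title[The least wave resistance of a thin ship]{The least wave resistance of a thin ship in open water and in a canal}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study how small the wave resistance of a thin ship can be when its volume, length, draft and speed are given. We characterize the sets of waves which a nonnegative hull can cancel, and we deduce that no hull is waveless in a deep canal. We then find the decay of the least resistance for large drafts. It changes abruptly at the Froude number $1/\sqrt\pi$. Below this value, the decay is doubly exponential in a canal, whereas in open water it is exponential, with an explicit rate and a second term given by the first zero of the Airy function. We also obtain an explicit lower bound for Michell's resistance which holds at every speed.
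\end{abstract}
\maketitle

\section{Introduction}

A ship which advances on calm water spends energy on the waves that it leaves behind. For a thin ship, the resulting force is an explicit quadratic function of the hull, given by Michell's integral~\cite{Michell} in open water and by Sretensky's series~\cite{Sretensky} in a deep canal. Its minimization has a long history (see~\cite{Kostyukov,Sizov,Wehausen}). A basic theorem, due to Krein, states that a nonnegative hull of finite size has a positive Michell resistance, although waveless forms exist if one allows an infinite length or a change of sign (see~\cite[Chapter~6]{Kostyukov} and~\cite[Section~3.4]{DPR}).

Dambrine, Pierre and Rousseaux~\cite{DPR} showed that the minimization at fixed volume becomes well-posed when a viscous term is added, and that the minimum tends to the infimum of the wave resistance as this term vanishes. The support of the hull was subsequently optimized in~\cite{DP1,DP2}. The framework of~\cite{DPR} covers both the integral and the series. However, the proof of Krein's theorem recalled there applies only to the integral, since it needs a whole interval of wave numbers, and it gives no estimate of the infimum. This suggests two questions. Can a ship be waveless in a deep canal, where only a sequence of waves has to be cancelled? (This does happen in a different model, for shallow channels at supercritical speeds~\cite{ChenSharma}.) And, in a canal or in open water, how small can the resistance be?

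In this paper, we answer the first question in the negative, by means of a necessary and sufficient condition of M\"untz type (Theorem~\ref{thMuntz}). We answer the second one for large drafts. Let $U$ be the speed, $L$ the length and $T$ the draft, and put $v=g/U^2$, $Fr=U/\sqrt{gL}$ and $\gamma=\pi^2Fr^4$. Let $m_\infty$ and $m_W$ be the least resistance, in dimensionless form, in open water and in a canal of width $W$. Placing the whole volume at depth $T$ gains a factor $e^{-2vT}$. If $Fr>1/\sqrt\pi$, this rate cannot be improved (Theorem~\ref{thshort}). If $Fr<1/\sqrt\pi$, that is, if the ship is longer than half a transverse wave, interferences do much better. As $T\to\infty$, we prove that
\begin{equation}\label{intro1}
c\,e^{\pi T/W}\le\log\frac1{m_W}\le C\,e^{\pi T/W}
\end{equation}
with positive constants $c$ and $C$ (Theorem~\ref{thcanal}), and that
\begin{equation}\label{intro2}
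\log\frac1{m_\infty}=\bigl(\pi-(\pi-2)\gamma\bigr)vT+\pi\alpha\bigl(2(1-\gamma)vT\bigr)^{1/3}+o(T^{1/3}),
\end{equation}
where $-\alpha=-2.338\ldots$ is the largest zero of the Airy function (Theorem~\ref{thopen}). We also settle the critical case $Fr=1/\sqrt\pi$. Finally, we give an explicit lower bound for $m_\infty$ (Theorem~\ref{thexplicit}). For a ship of fixed size at low speed, we deduce that $\log(1/m_\infty)$ lies asymptotically between $v(L+\pi T)$ and $\pi/2$ times this quantity. We know of no earlier determination of these rates.

These statements concern the linear theory. Our lower bounds on the resistance hold for every admissible hull, but the hulls which approach them are concentrated near curves or points, and they are not meant as practical designs. Their construction reduces the problem to the approximation of $1/s$ by sums of exponentials. This is a classical subject when the number of terms is prescribed~\cite{BH}. Here the number of terms is free, the weights must be positive, and the exponents are bounded by the draft.

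Section~\ref{sec2} sets up the problem. Waveless hulls are studied in Section~\ref{sec3}, large drafts in Section~\ref{sec4}, and low speeds in Section~\ref{sec5}.

\section{Formulation of the optimization problem}\label{sec2}

Let $\Omega=(-L/2,L/2)\times(0,T)$, where the second coordinate $z$ is the depth. As in~\cite{DPR}, a hull is described by its half-width $f(x,z)$. The admissible set $C_V$ consists of the functions $f\in H^1(\Omega)$ which vanish for $x=\pm L/2$ and for $z=T$, and which satisfy $f\ge0$ and $\int_\Omega f=V$. The amplitude of the wave with wave number $k$ is
$$A_f(k)=\int_\Omega f(x,z)e^{-kz}e^{-ix\sqrt{vk}}\,dxdz.$$
Let $\rho$ be the density of the water. After an integration by parts and the substitution $k=\lambda^2v$, Michell's integral (see~\cite[Section~2]{DPR}) becomes
$$R_\infty(f)=\frac{2\rho gv}{\pi}\int_v^\infty|A_f(k)|^2\frac{k^{3/2}}{\sqrt{k-v}}\,dk.$$
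For a ship on the center line of an infinitely deep canal of width $W$, Sretensky's formula is
$$R_W(f)=\frac{4\rho gv}{W}\sum_{n\in\Zz}\frac{k_n^2}{2k_n-v}|A_f(k_n)|^2,\qquad k_n=\frac v2+\sqrt{\frac{v^2}4+\frac{4\pi^2n^2}{W^2}}.$$
For $0<W\le\infty$, the \textbf{least wave resistance} is the dimensionless number
$$m_W=\frac1{\rho gv^3V^2}\inf_{f\in C_V}R_W(f).$$
It depends only on $vL$, $vT$ and $vW$. Unless otherwise stated, we therefore take $v=V=\rho g=1$, and we write
$$a=L/2,\qquad\gamma=\pi^2/L^2.$$
Thus $Fr<1/\sqrt\pi$ means $L>\pi$, or $\gamma<1$. We have $R_W(f)=\int|A_f|^2d\mu$, where $\mu$ is one of the measures
$$\mu_\infty=\frac2\pi\frac{k^{3/2}}{\sqrt{k-1}}\,dk\ \text{ on }(1,\infty),\qquad\mu_W=\frac4W\sum_{n\in\Zz}\frac{k_n^2}{2k_n-1}\delta_{k_n}.$$
The density of $\mu_\infty$ is at least $1$, and every atom of $\mu_W$ has mass at least $4/W$. The letters $c$ and $C$ denote positive constants which may depend on $L$ and $W$, but not on $T$.

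It is convenient to regard measures as generalized hulls, an idea which goes back to Krein (see~\cite{Kostyukov,Sizov}). For a finite measure $\sigma\ge0$ on $\overline\Omega$, we set
$$F_\sigma(k)=\int e^{-kz}\cos(x\sqrt k)\,d\sigma(x,z),\qquad Q(\sigma)=\int F_\sigma^2\,d\mu,$$
and we identify $f$ with $f\,dxdz$. The function $F_\sigma$ is entire. If $\sigma$ is a probability measure, then, with $t^-=\max(-t,0)$,
\begin{equation}\label{growth}
F_\sigma(0)=1,\qquad|F_\sigma(k)|\le\exp\bigl(a|\Im\sqrt k|+T(\Re k)^-\bigr)\quad(k\in\Cc).
\end{equation}
Lowering $\sigma$ by one unit multiplies $F_\sigma$ by $e^{-k}$. More generally, $F_{\sigma*\sigma'}=F_\sigma F_{\sigma'}$ if $\sigma'$ is even in $x$.

\begin{lem}\label{lemdual}
We have $m_W=\inf_{f\in C_1}Q(f)$. Moreover:

{\rm(i)} $m_W\le Q(\sigma)$ for every probability measure $\sigma$ on $[-a,a]\times[1,T]$.

{\rm(ii)} Let $\varphi\in L^1(\mu)\cap L^2(\mu)$ be real, and assume that
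$$u(x,z):=\int\varphi(k)e^{-kz}\cos(x\sqrt k)\,d\mu(k)\ge u_0>0\quad\text{in }\Omega.$$
Then $m_W\ge u_0^2/\|\varphi\|_{L^2(\mu)}^2$.
\end{lem}
\begin{proof}
For $k>0$, $F_f=\Re A_f$ is the amplitude of the even part of $f$, which belongs to $C_1$. This gives the first claim. In (i), $\sigma$ is a weak limit of smooth probability densities $f_n$ with compact support in $(-a,a)\times(1/2,T)$. Since $|F_{f_n}(k)|\le e^{-k/2}$, dominated convergence gives $Q(f_n)\to Q(\sigma)$. In (ii), every $f\in C_1$ satisfies $u_0\le\int_\Omega fu=\int\varphi F_f\,d\mu\le\|\varphi\|_{L^2(\mu)}Q(f)^{1/2}$.
\end{proof}

Our main constructions use the following family of hulls.

\begin{lem}\label{lemhull}
Let $G\ge0$ be a finite measure on $[0,T]$. Let $\sigma$ be the sum of the measure $\frac L{2\pi}\cos(\pi x/L)\,dx$ on $[-a,a]\times\{0\}$ and of the measure $\frac12e^{\gamma z}dG(z)$ on each of the two sides $x=\pm a$. Then
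\begin{equation}\label{hull}
F_\sigma(k)=\cos(a\sqrt k)\left(\int e^{-(k-\gamma)z}\,dG(z)-\frac1{k-\gamma}\right).
\end{equation}
\end{lem}
\begin{proof}
The sides give the first term. The second one follows from
$$\int_{-a}^a\cos(x\sqrt\gamma)\cos(x\sqrt k)\,dx=\frac{2\sqrt\gamma\cos(a\sqrt k)}{\gamma-k},$$
which holds because $a\sqrt\gamma=\pi/2$.
\end{proof}

Thus the waves of $\sigma$ measure the error made by $G$ as a quadrature formula for $\int_0^\infty e^{-sz}dz$, with $s=k-\gamma$. This integral converges for all $k\ge1$ exactly when $L>\pi$.

\section{Existence of waveless hulls}\label{sec3}

\subsection{Cancellation of finitely many waves}
We need an inequality of Bernstein type for rational functions, written in terms of exponential sums. Such inequalities are classical (see~\cite{BE}); we include a proof because the constant matters.

\begin{lem}\label{lemBern}
Let $s_1,\dots,s_N>0$ be distinct, and let $Y$ be a real linear combination of the functions $e^{-s_jz}$. Then
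$$\int_0^\infty zY^2\,dz\le\sum_{j=1}^N\frac2{s_j}\int_0^\infty Y^2\,dz.$$
\end{lem}
\begin{proof}
The Laplace transform of $Y$ is $\hat Y=P/\Pi$, where $\Pi(s)=\prod(s+s_j)$ and $\deg P<N$. Put $B(s)=\Pi(-s)/\Pi(s)$. Then $B(s)\hat Y(-s)=P(-s)/\Pi(s)$ is the transform $\hat Z$ of another real combination $Z$ of the same exponentials. Since $B(s)B(-s)=1$,
$$-\hat Z'(s)\hat Z(-s)-\hat Y'(-s)\hat Y(s)=-\frac{B'(s)}{B(s)}\hat Y(s)\hat Y(-s).$$
We integrate on the imaginary axis and use Plancherel's formula:
$$\int_0^\infty z(Z^2+Y^2)\,dz=\frac1{2\pi}\int_\Rr\sum_j\frac{2s_j}{s_j^2+y^2}|\hat Y(iy)|^2dy\le\sum_j\frac2{s_j}\int_0^\infty Y^2dz.\qedhere$$
\end{proof}

\begin{prop}\label{propcancel}
Let $\kappa>\gamma$, let $S$ be a nonempty finite subset of $(\kappa,\infty)$, and set
$$D=\frac1{2(\kappa-\gamma)}+\sum_{k\in S}\frac2{k-\kappa}.$$
There is a probability measure $\sigma$ on $[-a,a]\times[0,D]$, even in $x$, such that $F_\sigma=0$ on $S$.
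\end{prop}
\begin{proof}
By~\eqref{hull}, it suffices to show that the vector $(1/(k-\gamma))_{k\in S}$ belongs to the convex cone generated by the vectors $(e^{-(k-\gamma)z})_{k\in S}$, $0\le z\le D$. These vectors form a compact set and have positive coordinates, so the cone is closed. We argue by separation, as is usual for moment problems~\cite{KS}. If the claim is false, there is a function $p(z)=\sum_{k\in S}c_ke^{-(k-\gamma)z}$ such that $p\ge0$ on $[0,D]$ and $\int_0^\infty p<0$. Then $E(z)=-\int_z^\infty p$ is positive and nondecreasing on $[0,D]$.

Put $\delta=\kappa-\gamma$ and $Y=e^{\delta z}E$. On $[0,D]$, the mean of $z$ for the weight $e^{2\delta z}$ exceeds $D-1/(2\delta)$. Multiplying the weight by the nondecreasing function $E^2$ does not decrease this mean, and neither does adding mass on $(D,\infty)$. Hence
$$\int_0^\infty zY^2\,dz>\Bigl(D-\frac1{2\delta}\Bigr)\int_0^\infty Y^2\,dz.$$
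The exponents of $Y$ are the numbers $k-\kappa$, so this contradicts Lemma~\ref{lemBern}.
\end{proof}

\subsection{A necessary and sufficient condition}

\begin{theo}\label{thMuntz}
Let $L>0$ and let $S$ be a nonempty closed subset of $[1,\infty)$. There exist a draft $T$ and a hull $f\in C_1$ such that $A_f=0$ on $S$ if and only if
$$\min S>\frac{\pi^2}{L^2}\qquad\text{and}\qquad\sum_{k\in S}\frac1k<\infty.$$
\end{theo}
\begin{proof}
Assume that $A_f=0$ on $S$, so that $F_f=0$ on $S$. If $0<k\le\gamma$, then $\cos(x\sqrt k)>0$ in $\Omega$ and $F_f(k)>0$. Hence $\min S>\gamma$. Next, by~\eqref{growth},
\begin{equation}\label{bounded}
|F_f(k)e^{-a\sqrt k}|\le1\qquad(\Re k\ge0).
\end{equation}
As $F_f(0)=1$, the zeros of $F_f$ in this half-plane satisfy the Blaschke condition, which gives $\sum_{k\in S}1/k<\infty$.

Conversely, choose $L'<L$ and $\kappa$ such that $(\pi/L')^2<\kappa<\min S$. We apply Proposition~\ref{propcancel}, with the length $L'$, to finite sets which increase to $S$. The depths $D$ are bounded by some $D_0$. A weak limit of the resulting measures is an even probability measure $\sigma$ on $[-L'/2,L'/2]\times[0,D_0]$ with $F_\sigma=0$ on $S$. We convolve it with a smooth probability density, even in $x$, with compact support in $\{|x|<(L-L')/2,\ 0<z<1\}$. This gives the required hull, with $T=D_0+1$.
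\end{proof}

Since $k_n\sim2\pi n/W$, the series $\sum1/k_n$ diverges, and Krein's theorem extends to canals:

\begin{coro}
For all $L$, $T$, $W$ and all $f\in C_1$, we have $R_W(f)>0$.
\end{coro}

\begin{rem}
The framework of~\cite{DPR} also includes truncations of Sretensky's series and quadrature formulas for Michell's integral. For these, $S$ is finite, and Theorem~\ref{thMuntz} shows that Krein's theorem fails whenever $Fr<1/\sqrt\pi$ and the draft is large enough.
\end{rem}

\section{The least resistance for large drafts}\label{sec4}

In this section, $L$ and $W$ are fixed and $T\to\infty$. We write $X\asymp Y$ if $cY\le X\le CY$ for large $T$.

\subsection{The case $Fr\ge1/\sqrt\pi$}

\begin{theo}\label{thshort}
Let $W<\infty$. If $L<\pi$, then
$$m_\infty\sim\sqrt{\frac2{\pi T}}\cos^2(L/2)\,e^{-2T},\qquad m_W\sim\frac4W\cos^2(L/2)\,e^{-2T}.$$
If $L=\pi$, then $m_\infty\asymp T^{-5/2}e^{-2T}$ and $m_W\asymp e^{-2k_*T}$, where $k_*$ is the least $k_n$ which is not the square of an odd integer.
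\end{theo}
\begin{proof}
Let $\sigma$ consist of two masses $1/2$ at $(\pm a,T)$, so that $F_\sigma(k)=e^{-kT}\cos(a\sqrt k)$. All the upper bounds follow from Lemma~\ref{lemdual}(i), since $Q(\sigma)$ has the stated behaviour. Note that $k_*$ exists because $\sqrt{k_{n+1}}-\sqrt{k_n}$ is positive and tends to $0$. For the lower bounds, we use Lemma~\ref{lemdual}(ii).

Let $L<\pi$ and $Z(t)=\int e^{-kt}d\mu$. The probability measures $e^{-kt}d\mu/Z(t)$ converge to $\delta_1$ as $t\to\infty$. For $\varphi=F_\sigma$, we therefore have, uniformly in $\Omega$,
$$u(x,z)=Z(T+z)\bigl(\cos a\cos x+o(1)\bigr)\ge\bigl(\cos^2a+o(1)\bigr)Z(2T).$$
Since $\|\varphi\|^2_{L^2(\mu)}=Q(\sigma)\sim Z(2T)\cos^2a$, the least resistance is at least $(1+o(1))Q(\sigma)$.

Let $L=\pi$. In the canal, we choose $\varphi$, carried by $\{1,k_*\}$, so that
$$u(x,z)=e^{-k_*z}\frac{\cos(x\sqrt{k_*})}{\cos(a\sqrt{k_*})}+Me^{-z}\cos x.$$
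The quotient equals $1$ at $x=\pm a$, where $\cos x$ has simple zeros. For a large $M$ independent of $T$, we thus have $u\ge e^{-k_*z}\ge e^{-k_*T}$, as required.

In open water, we take $\varphi\,d\mu=T\psi(T(k-1))\,dk$ with $\psi(s)=(1-3s)e^{-4s}$. Then $\|\varphi\|^2_{L^2(\mu)}\le CT^{1/2}$. The Laplace transform of $\psi$ is $E(t)=(t+1)/(t+4)^2$, and $E$, $E'$ are positive on $[0,1]$. Taylor's formula for $\cos(x\sqrt k)$ at $k=1$ gives
$$e^zu(x,z)=E(z/T)\cos x+\frac{x\sin x}{2T}E'(z/T)+O(T^{-2})\ge\frac cT\quad\text{in }\Omega.$$
Hence $m_\infty\ge cT^{-5/2}e^{-2T}$.
\end{proof}

\subsection{The case $Fr<1/\sqrt\pi$ in a canal}
The series $\sum1/k_n$ diverges only logarithmically. For this reason, a ship of draft $T$ can cancel exponentially many waves.

\begin{theo}\label{thcanal}
If $L>\pi$ and $W<\infty$, then $\log(1/m_W)\asymp e^{\pi T/W}$.
\end{theo}
\begin{proof}
Put $d=2\pi/W$. For $n\ge0$, we have $dn<k_n\le dn+1$ and, by convexity, $k_{n+1}-k_n\ge d_0:=k_1-k_0>0$. For each fixed $\kappa\in[0,1)$, it follows that
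\begin{equation}\label{harm}
\sum_{n=0}^{N-1}\frac2{k_n-\kappa}=\frac W\pi\log N+O(1).
\end{equation}

We first apply Proposition~\ref{propcancel} with a fixed $\kappa\in(\gamma,1)$ and $S=\{k_0,\dots,k_{N-1}\}$. By~\eqref{harm}, we can choose $N\ge ce^{\pi T/W}$ so that $D\le T-1$. After the measure is lowered by one unit, its transform vanishes on $S$ and is bounded by $e^{-k}$ for $k>0$. By Lemma~\ref{lemdual}(i),
$$m_W\le\int_{[k_N,\infty)}e^{-2k}d\mu\le Ce^{-dN}.$$
This proves that $\log(1/m_W)\ge ce^{\pi T/W}$.

For the converse, let $f\in C_1$, $N\ge1$, $\epsilon=\max_{0\le n<N}|F_f(k_n)|$ and $H(k)=F_f(k)e^{-a\sqrt k}$. Let
$$B(k)=\prod_{n=0}^{N-1}\frac{k_n-k}{k_n+k},\qquad\tau_N=\sum_{n=0}^{N-1}\frac2{k_n},$$
and let $B_n$ be the product $B$ without its factor of index $n$. We have
$$|B_n(k_n)|\ge\frac{d_0^{N-1}n!\,(N-1-n)!}{(2k_N)^{N-1}}\ge\Bigl(\frac{d_0}{4k_N}\Bigr)^{N-1}(N-1)!\ge e^{-CN}.$$
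Thus $P=\sum_nH(k_n)B_n/B_n(k_n)$ satisfies $|P|\le\epsilon e^{C_1N}$ for $\Re k\ge0$. The function $H-P$ vanishes at the zeros of $B$. By~\eqref{bounded} and the maximum principle,
$$|H|\le(1+\epsilon e^{C_1N})|B|+\epsilon e^{C_1N}\qquad(\Re k\ge0).$$

Assume that $\epsilon\le3^{-N}e^{-C_1N}$. On the circle $|k|=1/2$, we have $|B|\ge3^{-N}$, and $\log|B(k)|=-\tau_N\Re k+O(1)$ because $\sum k_n^{-3}<\infty$. On its right half, we deduce that $|H|\le3|B|$, so that $\log|F_f(k)|\le C-\tau_N\Re k$. On its left half, $\log|F_f(k)|\le C+T|\Re k|$ by~\eqref{growth}. The mean of $\log|F_f|$ on the circle is at least $\log|F_f(0)|=0$. Therefore
\begin{equation}\label{tauN}
\tau_N\le T+C_2,
\end{equation}
where $C_2$ is independent of $f$, $N$ and $T$. By~\eqref{harm}, inequality~\eqref{tauN} fails for some $N\le Ce^{\pi T/W}$. For this $N$, every $f\in C_1$ has $\epsilon>3^{-N}e^{-C_1N}$. Since $Q(f)\ge4\epsilon^2/W$, the proof is complete.
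\end{proof}

\begin{rem}
For $L>\pi$, the draft needed to cancel the first $N$ waves of the canal is $(W/\pi)\log N+O(1)$. Indeed, \eqref{tauN} gives the lower bound, and the construction in Theorem~\ref{thMuntz} gives the upper bound.
\end{rem}

\subsection{A quadrature formula and a test function}\label{secBessel}
In open water, both bounds come from the modified Bessel function $K=K_{i\nu}$ of large imaginary order. It is real on $(0,\infty)$, it decays exponentially at infinity, and it solves
\begin{equation}\label{ode}
K''+\frac1wK'+\Bigl(\frac{\nu^2}{w^2}-1\Bigr)K=0.
\end{equation}
The standard identities for Bessel and Airy functions used below are in~\cite[Chapters~9 and~10]{DLMF}. In this subsection, $\nu$ is large and the constants do not depend on it. We set
$$\ell=(\nu/2)^{1/3},\qquad\mathcal K=\frac\ell\pi e^{\pi\nu/2}K.$$
We use the following uniform approximation, due to Balogh~\cite{Balogh} (see also~\cite[Section~4]{Dunster}). Let $\zeta(t)$ have the sign of $t-1$ and satisfy $\frac23|\zeta|^{3/2}=\bigl|\int_1^t|s^2-1|^{1/2}s^{-1}ds\bigr|$. Then, as $\nu\to\infty$, uniformly for $t>0$,
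$$\mathcal K(\nu t)=2^{1/6}\Bigl(\frac\zeta{t^2-1}\Bigr)^{1/4}\Bigl(\Ai(\nu^{2/3}\zeta)+\frac{o(1)}{(1+\nu^{2/3}|\zeta|)^{1/4}}\Bigr).$$
Since $\zeta\sim2^{1/3}(t-1)$ at $t=1$ and $|\Ai(y)|\le C(1+|y|)^{-1/4}$, this gives
\begin{equation}\label{airy}
\mathcal K(\nu+\ell y)\to\Ai(y),\qquad|\mathcal K(\nu+\ell y)|\le C(1+|y|)^{-1/4}\quad(y>-\nu/\ell).
\end{equation}
The convergence is locally uniform in $y\in\Rr$. By~\eqref{ode}, it holds in $C^1_{loc}(\Rr)$.

The zeros of $K$ with positive real part lie in $(0,\nu)$. Indeed, if $w$ is such a zero, then $\chi(t)=K(we^t)$ solves $\chi''=(w^2e^{2t}-\nu^2)\chi$, whence
$$w^2\int_0^\infty e^{2t}|\chi|^2dt=\nu^2\int_0^\infty|\chi|^2dt-\int_0^\infty|\chi'|^2dt.$$
These zeros are simple, and we denote them by $w_1>w_2>\cdots$. If $-\alpha$ is the largest zero of $\Ai$, then~\eqref{airy} yields
\begin{equation}\label{w1}
w_1=\nu-(\alpha+o(1))\ell.
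\end{equation}

\begin{prop}\label{propquad}
The positive numbers $\omega_j=\pi^2/\bigl(w_jK'(w_j)^2\sinh\pi\nu\bigr)$ have a finite sum, $\omega_1\ge1$, and
$$\Bigl|\sum_j\omega_je^{-sw_j}-\frac1s\Bigr|\le Ce^{-\pi\nu}\Bigl(\nu^3+\frac1{s-2}\Bigr)\qquad\text{for all }s>2.$$
\end{prop}
\begin{proof}
By~\eqref{airy} and~\eqref{w1}, $\omega_1\sim\ell/\Ai'(-\alpha)^2$, so $\omega_1\ge1$. Since $I_{-i\nu}-I_{i\nu}=\frac{2i}\pi\sinh(\pi\nu)K$, we can define
$$\Phi=\frac\pi{\sinh\pi\nu}\,\frac{I_{i\nu}}K=\frac{2i\Theta}{1-\Theta},\qquad\text{where }\Theta=\frac{I_{i\nu}}{I_{-i\nu}}.$$
We examine $\Phi$ on the three sides of the half-strip $\Sigma=\{\Re w>0,\ 0<\Im w<\nu^3\}$, in which it is holomorphic.

On the real axis, $I_{\pm i\nu}$ are conjugate, so $\Im\Phi=-1$ away from the poles $w_j$. The Wronskian relation $KI_{i\nu}'-K'I_{i\nu}=1/w$ shows that the residue of $\Phi$ at $w_j$ is $-\omega_j/\pi$, and that $\Phi'=\pi/(wK^2\sinh\pi\nu)$.

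For $y>0$, we have $I_{\pm i\nu}(iy)=e^{\mp\pi\nu/2}J_{\pm i\nu}(y)$. The functions $J_{\pm i\nu}$ are conjugate, and they are independent solutions of Bessel's equation, so they do not vanish. Hence $|\Theta(iy)|=e^{-\pi\nu}$ and $|\Phi(iy)|\le Ce^{-\pi\nu}$.

For $\Re w\ge0$ and $|w|\ge\nu^3$, we have $K(w)=\sqrt{\pi/(2w)}\,e^{-w}(1+O(\nu^2/|w|))$ with an absolute constant~\cite[\S10.40(iii)]{DLMF}. There, $|\Phi'(w)|\le Ce^{-\pi\nu}e^{2\Re w}$. Integrating from $i\nu^3$, we obtain $|\Phi(w)|\le Ce^{-\pi\nu}e^{2\Re w}$ on the upper side of $\Sigma$. We also see that, for fixed $\nu$, $\Phi=O(e^{2\Re w})$ at infinity in $\Sigma$.

Finally, for fixed $\nu$ and $r\to0$, $\Theta(re^{i\theta})=c_\nu r^{2i\nu}e^{-2\nu\theta}(1+O(r^2))$ with $|c_\nu|=1$. We let $r\to0$ along a sequence such that $c_\nu r^{2i\nu}=-1$. Then $\Phi$ remains bounded on the quarter circles of radius $r$.

We now apply Cauchy's theorem to $\Phi(w)e^{-sw}$ in $\Sigma\cap\{|w|>r\}$, passing above the poles. The imaginary part of the integral along the real side is
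$$\sum_{w_j>r}\omega_je^{-sw_j}-\int_r^\infty e^{-sw}dw.$$
The quarter circle contributes $O(r)$, the vertical side at most $C\nu^3e^{-\pi\nu}$, and the upper side at most $Ce^{-\pi\nu}/(s-2)$. Letting $r\to0$ proves the estimate. It also proves that $\sum\omega_j<\infty$, because $w_j<\nu$.
\end{proof}

The next lemma provides the function which will be used in Lemma~\ref{lemdual}(ii).

\begin{lem}\label{lemtest}
Let $M\ge1$ and $\epsilon\in(0,1)$. For large $\nu$, there is a real function $\psi\in L^2(2,\infty)$ with $\|\psi\|_{L^2}\le C\nu^4e^{\pi\nu}$ such that
$$E(w)=\int_2^\infty\psi(s)e^{-s(w-1)}ds$$
satisfies, on the interval $\mathcal I=[2,\nu-(\alpha+2\epsilon)\ell]$,
\begin{equation}\label{three}
E\ge c,\qquad E'-M|E''|\ge-\frac C\nu,\qquad\sum_{j\ge3}\frac{M^j}{(j!)^2}|E^{(j)}|\le\frac C\nu.
\end{equation}
The constants depend only on $M$ and $\epsilon$.
\end{lem}
\begin{proof}
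Put $\tau=2M/\epsilon$ and $w_*=\nu-(\alpha+\epsilon)\ell$. For $\Re w>0$, we define
$$q(w)=\frac{\ell\,\mathcal K(w)}{w-w_1}e^{\tau(1-\nu/w)},\qquad h(w)=\frac{w_*-w}{\ell^2}q(w)^2,\qquad E(w)=-\int_0^\infty h(w+t)\,dt.$$

\emph{Step 1: the integral representation.} For $\Re w\ge1$, we have $|K(w)|\le K_0(\Re w)\le2e^{-\Re w}$. Using the maximum principle in the disc $|w-w_1|\le1$, we find
$$\Bigl|\frac{e^wK(w)}{w-w_1}\Bigr|\le\frac4{1+|w-w_1|}\le\frac{4\nu}{|w|}.$$
Since $|w_*-w|\le2\nu|w|$ and $|e^{-\tau\nu/w}|\le1$, it follows that $|h(w)|\le C\nu^4e^{\pi\nu}e^{-2\Re w}/|w|$. The same bound holds for $E$. Thus $e^{2w}E(w)$ belongs to the Hardy space $H^2$ of the half-plane $\Re w>1$, with norm at most $C\nu^4e^{\pi\nu}$. The Paley--Wiener theorem gives $\psi$, which is real because $E$ is real on the real axis.

\emph{Step 2: the first inequality.} On $\mathcal I$, $E'=h\ge0$, so it suffices to bound
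$$E(2)=\int_{(2-\nu)/\ell}^\infty(y+\alpha+\epsilon)\,q(\nu+\ell y)^2dy$$
from below. By~\eqref{airy}, \eqref{w1} and the $C^1_{loc}$ convergence, $q(\nu+\ell y)$ tends to $\Ai(y)/(y+\alpha)$ and is dominated by $C(1+|y|)^{-5/4}$. Hence
$$E(2)\to\int_\Rr\frac{\Ai(y)^2}{y+\alpha}\,dy+\epsilon\int_\Rr\frac{\Ai(y)^2}{(y+\alpha)^2}\,dy.$$
The first integral is zero. Indeed, its integrand is the real part of
$$\frac{\Ai(y)(\Ai(y)+i\Bi(y))}{y+\alpha}=2e^{i\pi/3}\,\frac{\Ai(y)\Ai(e^{-2i\pi/3}y)}{y+\alpha},$$
which is entire and, by the asymptotics of $\Ai$, is $O(|y|^{-3/2})$ in the closed upper half-plane. So $E(2)$ has a positive limit.

\emph{Step 3: the derivatives.} Fix $w\in\mathcal I$, and set
$$X=\frac\nu w\ge1,\qquad Y=\frac{\nu-w}\ell\in[\alpha+2\epsilon,2\ell^2],\qquad r=\frac{\epsilon\ell}{X\sqrt Y}.$$
Let $\Delta$ be the closed disc of center $w$ and radius $r$. We have $r\le\epsilon\ell/\sqrt2$ and $r/w\le\ell/\nu$. For $w'\in\Delta$, this gives
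$$\Re\frac\nu{w'}\ge\frac X2,\qquad|w'-w_1|\ge(Y-\alpha-\epsilon)\ell\ge c\ell Y,\qquad r^2\Bigl|\frac{\nu^2}{w'^2}-1\Bigr|\le Cr^2\frac{\nu\ell Y}{w^2}\le C.$$
In the variable $(w'-w)/r$, equation~\eqref{ode} therefore has bounded coefficients on the unit disc. By~\eqref{airy}, $\mathcal K$ is bounded on the real diameter of $\Delta$, so $r\mathcal K'$ is bounded at some point of this diameter. Gronwall's lemma yields $|\mathcal K|\le C$ on $\Delta$. Consequently,
\begin{equation}\label{disc}
|q|\le CY^{-1}e^{-\tau X/2},\qquad|h|\le C\ell^{-1}Y^{-1}e^{-\tau X}\qquad\text{on }\Delta.
\end{equation}
We have $r^{-2}=X^2Y/(\epsilon\ell)^2$, $r^{-1}\le2X/\epsilon$ and $\ell^3=\nu/2$. Cauchy's inequalities thus give
$$|E^{(j+1)}(w)|=|h^{(j)}(w)|\le\frac C\nu\,j!\,(2X/\epsilon)^je^{-\tau X}\qquad(j\ge2),$$
with $C$ independent of $j$. The sum in~\eqref{three} is then at most $C\nu^{-1}e^{2MX/\epsilon-\tau X}=C/\nu$.

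Lastly, $\ell^2h'=-q^2+2(w_*-w)qq'$ and $2M|qq'|\le\frac12q^2+2M^2q'^2$, so that
$$M|h'|\le\Bigl(\frac M{w_*-w}+\frac12\Bigr)h+2M^2\frac{w_*-w}{\ell^2}q'^2.$$
Here $2M\le\epsilon\ell\le w_*-w\le\ell Y$ for large $\nu$. By~\eqref{disc} and Cauchy's inequality, $q'(w)^2\le C/(\ell^2Y)$. Hence $M|h'|\le h+C/\nu$, which is the second inequality in~\eqref{three}.
\end{proof}

\subsection{The case $Fr<1/\sqrt\pi$ in open water}

\begin{theo}\label{thopen}
Let $L>\pi$ and $\beta=1-\gamma$. As $T\to\infty$,
$$\log\frac1{m_\infty}=(2\gamma+\pi\beta)T+\pi\alpha(2\beta T)^{1/3}+o(T^{1/3}).$$
\end{theo}
\begin{proof}
Fix $\epsilon\in(0,1)$. In both parts of the proof, we shall have $\nu\sim\beta T/2$, so that $2\ell\sim(2\beta T)^{1/3}$.

\emph{Construction of a hull.} Let $b=\beta-1/T$, and define $\nu$ by $\nu-(\alpha-\epsilon)\ell=bT/2$. Put $z_j=2w_j/b$. By~\eqref{w1},
$$z_1=T-\frac2b(\epsilon+o(1))\ell\le T-1.$$
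Let $\sigma$ be given by Lemma~\ref{lemhull} with $G=\frac2b\sum_j\omega_j\delta_{z_j}$. Its mass is at least $e^{\gamma z_1}$. For $k\ge1$, the number $s=2(k-\gamma)/b$ is at least $2+2/T$, and Proposition~\ref{propquad} gives
$$|F_\sigma(k)|\le\frac2b\Bigl|\sum_j\omega_je^{-sw_j}-\frac1s\Bigr|\le CT^3e^{-\pi\nu}.$$
We normalize $\sigma$ and lower it by one unit. By Lemma~\ref{lemdual}(i), $m_\infty\le CT^6e^{-2\gamma z_1-2\pi\nu}$, that is,
\begin{equation}\label{low}
\log\frac1{m_\infty}\ge(2\gamma+\pi\beta)T+\Bigl(2\pi(\alpha-\epsilon)-\frac{4\gamma\epsilon}\beta+o(1)\Bigr)\ell.
\end{equation}

\emph{A bound for every hull.} Now let $\eta=T^{-3/4}$, $\kappa=\gamma-\eta$ and $b=1-\kappa$. For $|x|\le a$, we expand
$$\cos(x\sqrt{\kappa-p})=\sum_{j\ge0}P_j(x)p^j.$$
Since $a\sqrt\gamma=\pi/2$, we have
$$P_0(x)=\cos(x\sqrt\kappa)\ge c\eta,\qquad P_1(x)=\frac{x\sin(x\sqrt\kappa)}{2\sqrt\kappa}\ge\frac{x^2}\pi,\qquad|P_2(x)|\le Cx^4.$$
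Cauchy's inequality on the circle $|p|=j^2$ gives $|P_j|\le e^{a(j+1)}j^{-2j}$ for $j\ge1$. Hence there is $M\ge1$, depending only on $L$, such that
\begin{equation}\label{Pj}
|P_2|\le MP_1,\qquad|P_j|\le M^j/(j!)^2\quad(j\ge1).
\end{equation}
Define $\nu$ by $\nu-(\alpha+2\epsilon)\ell=2+bT/2$, and let $\psi$ and $E$ be given by Lemma~\ref{lemtest}. The function $k(s)=\kappa+bs/2$ maps $(2,\infty)$ onto $(1,\infty)$. Therefore
$$u(x,z)=\int_2^\infty\psi(s)e^{-s}e^{-k(s)z}\cos\bigl(x\sqrt{k(s)}\bigr)\,ds$$
has the form required in Lemma~\ref{lemdual}(ii). As the density of $\mu_\infty$ is at least $1$, the corresponding $\varphi$ satisfies $\|\varphi\|_{L^2(\mu)}\le CT^4e^{\pi\nu}$.

We expand the cosine with $p=-bs/2$. By~\eqref{Pj}, the series is dominated by $e^{2\sqrt{Ms}}$, so it can be integrated term by term:
$$e^{\kappa z}u(x,z)=\sum_{j\ge0}P_j(x)(b/2)^jE^{(j)}(2+bz/2).$$
For $0\le z\le T$, the point $2+bz/2$ belongs to $\mathcal I$. We use~\eqref{three}, \eqref{Pj} and $b\le1$. The term $j=0$ is at least $c\eta$. The terms $j=1,2$ add up to at least $\frac b2P_1(E'-M|E''|)\ge-C/\nu$. The remaining terms add up to at least $-C/\nu$. Since $\eta\nu\to\infty$, we obtain $u\ge c\eta e^{-\gamma T}$ in $\Omega$ for large $T$. By Lemma~\ref{lemdual}(ii), $m_\infty\ge cT^{-10}e^{-2\gamma T-2\pi\nu}$. As $bT=\beta T+T^{1/4}$, this reads
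\begin{equation}\label{up}
\log\frac1{m_\infty}\le(2\gamma+\pi\beta)T+\bigl(2\pi(\alpha+2\epsilon)+o(1)\bigr)\ell.
\end{equation}
Since $\epsilon$ is arbitrary, \eqref{low} and~\eqref{up} prove the theorem.
\end{proof}

\section{An explicit bound and the limit of low speeds}\label{sec5}

The following quantitative form of Krein's theorem holds without any restriction on the parameters.

\begin{theo}\label{thexplicit}
For all $L,T>0$ and all $\theta\in(0,\pi/2)$,
$$m_\infty\ge\frac1{2T+L^2}\exp\Bigl(-\frac\pi{2\theta}\bigl(L+2T\tan\theta+2\bigr)\Bigr).$$
\end{theo}
\begin{proof}
Let $f\in C_1$. We may assume that $Q(f)<\infty$, and $Q(f)>0$ because $F_f$ is entire and not identically zero. Put $\delta=1/(2T+L^2)$, write $Q(f)=\delta e^{-2M}$ with $M\in\Rr$, and set
$$\tilde F(k)=\frac1\delta\int_0^\delta F_f(k+t)\,dt,\qquad\Psi(k)=\log|\tilde F(k)|-a\Re\sqrt{1-k}.$$
The function $\Psi$ is upper semicontinuous on $\Cc$ and subharmonic outside $[1,\infty)$. For $0\le t\le\delta$, we have $F_f(t)\ge1-t(T+L^2/8)\ge1/2$, so $\Psi(0)\ge-a-1$. By the Cauchy--Schwarz inequality, $\Psi\le-M$ on $[1,\infty)$. Finally, $|\Im\sqrt{k+t}|=\Re\sqrt{-k-t}\le\Re\sqrt{1-k}$ for $t\ge0$, so~\eqref{growth} gives $\Psi(k)\le T(\Re k)^-$ on $\Cc$.

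For $\Re\xi>0$, we define
$$\zeta=\sqrt{\xi^2+\sin^2\theta},\qquad k(\xi)=b\Bigl(\frac1\zeta-\zeta\Bigr),\qquad\text{where }b=\frac{\sin\theta}{\cos^2\theta}.$$
Then $\Re\zeta>0$ and $\zeta\notin(0,\sin\theta]$, so $k(\xi)\notin[1,\infty)$. Moreover, $(\Re k(\xi))^-\le b\Re\zeta$ and $\zeta-\xi$ is bounded. Hence $\Psi(k(\xi))-Tb\Re\xi$ is subharmonic and bounded above in the half-plane. At a boundary point $\xi=iy$, it is at most $-M$ if $|y|<\sin\theta$, because then $k\ge1$. It is at most $0$ if $|y|>\sin\theta$, because then $k$ is imaginary. The first part of the boundary has harmonic measure $2\theta/\pi$ at the point $\xi=\cos\theta$, where $k=0$. By the two-constants theorem,
$$-a-1-T\tan\theta\le-\frac{2\theta}\pi M.$$
Thus $2M\le\frac\pi{2\theta}(L+2T\tan\theta+2)$, as claimed.
\end{proof}

We now return to physical units. If $m(L,T)$ denotes the value of $m_\infty$ for $v=1$, its value for a general $v$ is $m(vL,vT)$.

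\begin{coro}\label{corslow}
Let $L$ and $T$ be fixed. As $v=g/U^2\to\infty$,
$$L+\pi T\le\liminf\frac1v\log\frac1{m_\infty}\le\limsup\frac1v\log\frac1{m_\infty}\le\min_{0<\theta<\pi/2}\frac\pi{2\theta}(L+2T\tan\theta).$$
The ratio of the last term to the first is at most $\pi/2$, and it tends to $1$ as $T/L$ tends to $0$ or to $\infty$.
\end{coro}
\begin{proof}
The last inequality follows from Theorem~\ref{thexplicit}. For the first one, we use Kaiser's window~\cite{Kaiser}, which satisfies
$$\int_{-b}^bI_0\bigl(\sqrt{b^2-x^2}\bigr)\cos(x\sqrt k)\,dx=\frac{2\sin(b\sqrt{k-1})}{\sqrt{k-1}}.$$
Once normalized, it is a probability density whose transform is bounded by $b/\sinh b$ for $k\ge1$. Convolution in $x$ with this density turns an admissible hull of length $L_0$ into one of length $L_0+2b$. Hence
$$m(L_0+2b,vT)\le(b/\sinh b)^2\,m(L_0,vT).$$
We fix $L_0>\pi$ and take $2b=vL-L_0$. By Theorem~\ref{thopen}, the lower limit is at least $L+(\pi-(\pi-2)\pi^2/L_0^2)T$, and we let $L_0\to\infty$. For the last assertion, we take $\theta=1$ and note that $2\tan1<\pi$; in the two limits, we take $\theta$ close to $\pi/2$ and to $0$, respectively.
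\end{proof}

\section{Conclusion and perspectives}

Krein's theorem remains true in a deep canal, but for $Fr<1/\sqrt\pi$ it rests only on the divergence of the harmonic series, and the least resistance is doubly exponentially small in the draft. In open water, interferences raise the rate of decay from $2v$ to $(\pi-(\pi-2)\pi^2Fr^4)v$. The hull which realizes~\eqref{intro2} consists of a cosine profile near the surface and of two columns of point bulbs, at the bow and at the stern, spaced like the zeros of $K_{i\nu}$.

Two constants are left undetermined. We have not proved that $e^{-\pi T/W}\log(1/m_W)$ converges, and Corollary~\ref{corslow} does not give the exact low-speed exponent for a fixed ratio $T/L$. It would also be of interest to know how small the viscous term of~\cite{DPR} must be for the columns of bulbs to appear in the minimizers of the total resistance.

\end{document}
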